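# Fourier features without a group: margin maximization for smooth numerical operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Margin maximization is known to force Fourier features on networks trained on modular addition. Arithmetic on ordinary numbers lacks that symmetry, and a typical function of two numbers comes from no group at all. We study smooth operations $f(x,y)$ whose arguments and value are rounded to $n$ tokens and which must be computed to tolerance $\varepsilon$. For one-hidden-layer quadratic networks, the outcome is governed by the web curvature $K=\partial_x\partial_y\log(f_x/f_y)$. If $K\equiv0$, the operation is addition in hidden coordinates. We prove that the neurons of a maximum margin network become sinusoids in those coordinates, so that a network trained to multiply finds logarithms. If $K$ has no zero, we prove that the neurons become wave packets of width $\varepsilon^{1/3}$, with centers distributed according to $|Kf_x^2f_y^2|^{1/6}$. In both cases we obtain the exact asymptotics of the margin. At tolerance $\Theta(1/n)$, every smooth operation with nonzero partial derivatives has margin of order $n^{-3/2}$ or $n^{-5/3}$, according to whether it hides an addition.

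## 1 Introduction

A theory of feature learning should be able to look at a task and predict the neurons of the trained network. Morwani et al. (2023) gave such a theory for modular addition, sparse parity and composition in certain finite groups. For one-hidden-layer networks with polynomial activations, they showed that maximizing the margin already fixes the form of the weights. In particular, every neuron trained on addition modulo a prime must be a sinusoid.

Their argument rests on a group acting transitively on the data. The group supplies a dual certificate, and its representations diagonalize the problem solved by a single neuron. One might therefore suspect that Fourier features merely reflect the symmetry of the dataset.

**Periodic features outside group tasks.** Experiments suggest that the phenomenon is broader. Language models use periodic features for ordinary addition (Zhou et al., 2024; Kantamneni and Tegmark, 2025), although no translation preserves a bounded range of numbers. A multiplication table is less symmetric still, and an operation such as $x^2+xy$ is not a group law in any coordinates. What does margin maximization select when no group organizes the data?

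**Our contributions.**

- We develop an asymptotic version of the certificate method that needs no symmetry. A compactness argument takes the place of representation theory.
- We characterize the neurons and find the asymptotic maximum margin for flat operations, which include addition and multiplication, and for everywhere curved operations, which hide no group.
- We find the order of the margin for every smooth operation with nonzero partial derivatives. A polynomial gap between the flat operations and all others also holds for ReLU networks with standard weight decay.

**Informal Theorem.** *Consider a wide quadratic network of maximum margin for computing $f(x,y)$ to tolerance $\varepsilon$ with $n$ tokens, where $1/n\ll\varepsilon\ll1$. Apart from a vanishing fraction of its norm, the network has the following form.*

- *If $\chi(f(x,y))=\varphi(x)+\psi(y)$ for some changes of variable $\varphi,\psi,\chi$, then each neuron has one frequency. Its three weight vectors are sinusoids of that frequency in $\varphi(x)$, $\psi(y)$ and $\chi(z)$, with slowly varying envelopes.*
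- *If the curvature $K$ has no zero, then each neuron has one frequency and one location. It is a wave packet of width about $\varepsilon^{1/3}$ containing about $\varepsilon^{-2/3}$ oscillations. The locations have density proportional to $|Kf_x^2f_y^2|^{1/6}$.*

The tokens are one-hot, so the network is given neither their order nor the coordinates $\varphi,\psi,\chi$. In the first case it builds a slide rule. In the second it covers the input square with small slide rules, whose size is limited by the curvature.

The closest work on networks is Morwani et al. (2023), whose architecture, norm and duality strategy we adopt. The closest work in analysis is the sharp $\lambda^{-1/6}$ bound of Li (2013) and Xiao (2017) for trilinear oscillatory integrals, and the smoothing estimates for curved webs of Christ (2020) and Pham (2026). Appendix A gives details.

**Paper organization.** Section 2 defines the tasks and Section 3 presents the method. Sections 4, 5 and 6 treat flat, curved and general operations. Section 7 discusses the scope of the results. Complete proofs are in the appendix.

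## 2 Preliminaries

**Operations.** Let $S=[0,1]^2$. An *operation* is a $C^\infty$ function $f$ on a neighborhood of $S$ with $f_x,f_y>0$ and $f(S)\subset(0,1)$. Affine changes of variable reduce other rectangles, ranges and signs to this case. Put
$$p=f_x/f_y,\qquad K=\partial_x\partial_y\log p .$$
We call $f$ *flat* if $K\equiv0$ on $S$, and *curved* if $K$ has no zero on $S$.

It is classical (Blaschke and Bol, 1938) that $f$ is flat exactly when
$$\chi(f(x,y))=\varphi(x)+\psi(y)\quad\text{on }S\tag{1}$$
for smooth $\varphi,\psi,\chi$ with positive derivatives. Indeed, $K\equiv0$ means that $p=\varphi'(x)/\psi'(y)$. Then $\varphi+\psi$ is constant on the level sets of $f$, which are connected, and we define $\chi$ by $\chi(f(t,t))=\varphi(t)+\psi(t)$. The converse follows by differentiation. We extend $\varphi,\psi,\chi$ to diffeomorphisms of $\mathbb R$ that are affine near $\pm\infty$.

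On $[2,3]^2$, the operations $x+y$, $xy$, $x^y$ and $\sqrt{x^2+y^2}$ are flat. The operation $x^2+xy$ is curved, with $K=-2/(2x+y)^2$.

**Networks.** Divide $[0,1]$ into $n$ equal bins, one per token. We identify $u\in\mathbb R^n$ with a step function vanishing outside $[0,1]$. Its Euclidean norm $|u|$ and its $L^2(\mathbb R)$ norm $\|u\|$ satisfy $|u|=\sqrt n\|u\|$. A network $\theta=\{u_i,v_i,w_i\}_{i=1}^m$ has logits and norm
$$N_\theta(x,y,z)=\sum_i(u_i(x)+v_i(y))^2w_i(z),\qquad \|\theta\|_{2,3}^3=\sum_i\mu_i,$$
where $\mu_i=(|u_i|^2+|v_i|^2+|w_i|^2)^{3/2}$ is the *mass* of neuron $i$. We assume $m\ge2n^3$. The *normalization* of a nonzero neuron is its positive multiple with $\|u\|^2+\|v\|^2+\|w\|^2=3$.

**Margin.** The correct label must beat every label that is off by at least $\varepsilon$:
$$h(\theta)=\min\big\{N_\theta(x,y,f(x,y))-N_\theta(x,y,z):\ (x,y)\in S,\ z\in[0,1],\ |z-f(x,y)|\ge\varepsilon\big\}.$$
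Let $\gamma^*=\max\{h(\theta):\|\theta\|_{2,3}\le1\}$. Only finitely many distinct comparisons occur. When $\gamma^*>0$, global minimizers of the logistic loss on these comparisons approach normalized margin $\gamma^*$ as the $L_{2,3}$ penalty vanishes (Wei et al., 2019).

Limits are taken as $\varepsilon\to0$ and $n\varepsilon\to\infty$. A sequence of networks is *near-optimal* if $\|\theta\|_{2,3}=1$ and $h(\theta)=(1-o(1))\gamma^*$. Implicit constants never depend on $\varepsilon$ or $n$. We use $\hat w(\zeta)=\int w(z)e^{-i\zeta z}dz$, and likewise for measures.

**Waves.** A center $(x_0,y_0,z_0)$, a width $\ell$, real phase functions $\varphi,\psi,\chi$ and a frequency $\omega$ define three unitary operators on complex $L^2(\mathbb R)$:
$$\begin{aligned}
G_1U(x)&=\ell^{-1/2}\,U\big(\tfrac{x-x_0}{\ell}\big)e^{-i\omega\varphi(x)},\\
G_2V(y)&=\ell^{-1/2}\,V\big(\tfrac{y-y_0}{\ell}\big)e^{-i\omega\psi(y)},\\
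G_3W(z)&=\ell^{-1/2}\,W\big(\tfrac{z-z_0}{\ell}\big)e^{i\omega\chi(z)}.
\end{aligned}\tag{2}$$
A *wave* is a triple $(\operatorname{Re}G_1U,\operatorname{Re}G_2V,\operatorname{Re}G_3W)$. It is *$R$-regular* if the envelopes $U,V,W$ are $R$-Lipschitz and supported in $[-R,R]$. A neuron is *$\delta$-close* to a wave if each entry of its normalization is within $\delta$ in $L^2$ of the corresponding entry of the wave.

## 3 Theoretical Approach

### 3.1 Certificates and constructions

A certificate consists of a weight $0\le q\in C_c^\infty((0,1)^2)$ on inputs and a compactly supported probability measure $\tau$ on $\{|t|\ge1\}$, which weights the wrong labels. Define
$$T_q(u,v,w)=\iint q(x,y)\,u(x)v(y)w(f(x,y))\,dx\,dy,\qquad \Delta w(z)=w(z)-\int w(z-\varepsilon t)\,d\tau(t).$$

**Lemma 1.** *Fix $q$ and $\tau$. If $\|\theta\|_{2,3}\le1$ and $(u_i,v_i,w_i)$ are the normalized neurons of $\theta$, then for small $\varepsilon$,*
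$$h(\theta)\iint q\ \le\ 2(3n)^{-3/2}\Big(\sum_i\mu_i\,T_q(u_i,v_i,\Delta w_i)+O(\varepsilon)\Big).$$

Lower bounds come from superpositions of complex products.

**Lemma 2.** *Let $F(x,y,z)=\operatorname{Re}\int U_s(x)V_s(y)W_s(z)\,d\nu(s)$, with cost $\int\|U_s\|\|V_s\|\|W_s\|\,d\nu\le c$. Let $F_n$ be obtained by averaging $F$ over each triple of bins. Some network of norm at most one has logits $\sqrt{2/27}\,n^{-3/2}c^{-1}F_n$.*

### 3.2 Optimizing a single neuron

We work with sequences indexed by $\varepsilon\to0$ and suppress the index. A *frame* is a sequence of operator triples (2), drawn from a class that each case study will specify. Replacing $\omega$ by $-\omega$ gives the *conjugate* frame. The *profiles* of bounded sequences $u,v,w$ in a frame are the weak limits of $G_1^*u$, $G_2^*v$ and $G_3^*w$, which exist along a subsequence.

Frames $G,G'$ are *equivalent* if each $G_j^*G'_j$ converges strongly to a unitary. They are *orthogonal* if each $G_j^*G_j'$ converges weakly to zero. For trilinear forms $\Lambda=\Lambda_\varepsilon$ and a constant $a>0$, consider three conditions.

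- **F.1** The forms are uniformly bounded on $L^2$, and $\limsup|\Lambda(G_1U,G_2V,G_3W)|\le a\|U\|\|V\|\|W\|$ in every frame.
- **F.2** Any two frames are equivalent or orthogonal along a subsequence. Every frame is orthogonal to its conjugate.
- **F.3** For each $\delta>0$ there is $c>0$ with this property. If $u,v,w$ have norm at most one and $|\Lambda(u,v,w)|\ge\delta$, then along a subsequence all three profiles in some frame have norm at least $c$.

**Lemma 3.** *Assume F.1–F.3. Let $u,v,w$ be real, with $\|u\|^2+\|v\|^2+\|w\|^2\le3$ and $\Lambda(u,v,w)\to L$.*

1. *We have $L\le a/\sqrt2$.*
2. *Suppose $L\ge(1-\eta)a/\sqrt2$ with $0<\eta<1/2$. Along a subsequence there are a frame and fixed envelopes in $C_c^\infty$ whose wave is within $4\sqrt\eta$ of $(u,v,w)$ in each entry.*

*If $w$ and all sequences $G_3W$ are weakly null, then F.3 is needed only for weakly null third entries.*

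Lemmas 1–3 are proved in Appendix B.

### 3.3 Blueprint for the case studies

1. Build a network from waves, using Lemma 2.
2. Choose $q$ and $\tau$, and verify F.1–F.3.
3. Use Lemmas 1 and 3 to obtain a matching upper bound.
4. Conclude that almost all the mass of a near-optimal network lies on almost optimal neurons. By Lemma 3, these are close to waves.

## 4 Flat operations (addition and multiplication)

For a probability measure $q$ on $S$, define
$$\|q\|_*=\sup\Big|\int U(x)V(y)W(f(x,y))\,dq\Big|,\qquad D=\inf_q\|q\|_*,$$
where the supremum is over complex $U,V,W\in C_c^\infty(\mathbb R)$ of norm one. Functions that are constant on $[0,1]$ show that $D\ge1$. Any smooth $q$ shows that $D<\infty$.

**Theorem 4.** *If $f$ is flat, then*
$$\gamma^*=(1+o(1))\sqrt{\tfrac{2}{27}}\;D\,n^{-3/2}.$$
*For every $\delta>0$ there is $R$ such that the following holds eventually in every near-optimal sequence. Neurons of total mass at least $1-\delta$ are each $\delta$-close to an $R$-regular wave with center $0$, width $1$, the phases $\varphi,\psi,\chi$ of (1), and a frequency $\omega\ge1/(R\varepsilon)$.*

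For multiplication in its original units, the neurons thus have carriers $e^{-i\omega\log x}$, $e^{-i\omega\log y}$ and $e^{i\omega\log z}$. The margin that Morwani et al. found for modular addition has the same asymptotic form, with $D=1$.

*Proof outline.* By (1), the three carriers multiply to one on the graph of $f$. Averaging over $\omega$ therefore suppresses the wrong labels at no cost. What remains is to cover $S$ by envelopes, and the dual of this covering problem has value $D$. The full proof is in Appendix C.

## 5 Curved operations

For a general operation, (1) can be solved only to second order. Fix $P=(x_0,y_0)$ and put $z_0=f(P)$. Let $\chi_P$ be the cubic polynomial with $\chi_P(z_0)=0$ and $\chi_P'(z_0)=1$ for which $g=\chi_P\circ f$ has $g_{xy}(P)=g_{xyy}(P)=0$. Let $\varphi_P$ and $\psi_P$ be the cubic Taylor polynomials of $g(\cdot,y_0)$ at $x_0$ and of $g(x_0,\cdot)$ at $y_0$.

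Since $g_x/g_y=p$, we have $K(P)=g_{xxy}(P)/f_x(P)$. Hence, uniformly in $P$,
$$\chi_P(f(x_0+s,y_0+t))-\varphi_P(x_0+s)-\psi_P(y_0+t)=\tfrac12f_x(P)K(P)\,s^2t+O(s^4+t^4).\tag{3}$$
At frequency $1/\varepsilon$, this error becomes significant at distance $\varepsilon^{1/3}$. A *packet at $P$* is a wave with center $(x_0,y_0,z_0)$, phases $\varphi_P,\psi_P,\chi_P$ and width $\ell=\varepsilon^{1/3}$.

The answer involves the density $\rho=|Kf_x^2f_y^2|^{1/6}$ and two universal constants:
$$A=\sup\Big|\iint e^{is^2t/2}U(s)V(t)W(s+t)\,ds\,dt\Big|,\qquad B=\inf_\tau\sup_{\xi\ne0}\frac{|1-\hat\tau(\xi)|}{|\xi|^{1/6}}.$$
Here $U,V,W\in C_c^\infty$ have norm one, and $\tau$ is as in Section 3.1.

**Theorem 5.** *The constants $A$ and $B$ are positive and finite. If $f$ is curved, then*
$$\gamma^*=(1+o(1))\sqrt{\tfrac{2}{27}}\;\frac{AB}{\iint_S\rho}\;\varepsilon^{1/6}n^{-3/2}.$$
*Every near-optimal sequence has the following properties.*

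1. *For every $\delta>0$ there is $R=R(f,\delta)$ such that, eventually, neurons of total mass at least $1-\delta$ are each $\delta$-close to an $R$-regular packet at some $P_i\in S$, with $1/R\le\varepsilon\omega\le R$.*
2. *As $\varepsilon\to0$ and then $\delta\to0$, the measure that puts mass $\mu_i$ at each of these points $P_i$ converges weakly to $\rho\,dx\,dy/\iint_S\rho$.*

*Proof outline.* Curvature causes cancellation in $T_q$ unless the output weights concentrate at scale $\varepsilon^{1/3}$. It also implies that each entry of a packet determines $P$, through the rate at which its local frequency changes. Distinct packets therefore cannot share weights, and Lemma 3 applies.

The best packet at $P$ with frequency $\xi/\varepsilon$ has value proportional to
$$A\cdot\frac{q(P)}{\rho(P)}\cdot\frac{|1-\hat\tau(\xi)|}{|\xi|^{1/6}}.$$
This suggests $q\propto\rho$ and explains $B$. A superposition of packets attains the resulting bound. The full proof is in Appendix D.

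## 6 General smooth operations

The order of the margin requires no assumption on the zeros of $K$.

**Theorem 6.** *For every operation $f$ there are $C_0,\varepsilon_0>0$ such that, whenever $C_0/n\le\varepsilon\le\varepsilon_0$,*
$$\gamma^*\asymp\begin{cases}n^{-3/2}&\text{if $f$ is flat,}\\ \varepsilon^{1/6}n^{-3/2}&\text{otherwise.}\end{cases}$$
*For ReLU activations, unrestricted width and the Euclidean parameter norm, the maximum margin in the same range is $\gtrsim n^{-1}$ if $f$ is flat, and $\lesssim\varepsilon^{1/6}n^{-1}$ otherwise.*

At $\varepsilon=C_0/n$, the quadratic margins have order $n^{-3/2}$ and $n^{-5/3}$. A lookup table with two neurons per input pair achieves only order $n^{-2}$. The proof is in Appendix E.

## 7 Discussion

In this model, oscillatory features arise from smoothness alone. Every operation looks like addition at small scales, and margin maximization exploits this up to the scale permitted by the curvature. The theorems predict the carriers, widths and locations of neurons directly from the formula for the task.

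The results are asymptotic and concern global optimizers. They do not address training dynamics or the particular periods seen in language models. The neuron characterizations require quadratic activations, the $L_{2,3}$ norm and a tolerance of many tokens. We leave open the numerical values of $A$ and $B$, the features when $K$ vanishes on only part of $S$, and the features of ReLU networks.

## References

- W. Blaschke and G. Bol. *Geometrie der Gewebe.* Springer, 1938.
- Z. A. Chen, J. Hasan, A. Srinivasan, H. Bandi and J. Alper. Multiplication beyond groups: stratified Fourier mechanisms in transformer circuits. arXiv:2607.07066, 2026.
- M. Christ. On trilinear oscillatory integral inequalities and related topics. arXiv:2007.12753, 2020.
- G. Elekes and L. Rónyai. A combinatorial problem on polynomials and rational functions. *J. Combin. Theory Ser. A*, 2000.
- P. Gérard. Description du défaut de compacité de l'injection de Sobolev. *ESAIM COCV*, 1998.
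- A. Gromov. Grokking modular arithmetic. arXiv:2301.02679, 2023.
- J. He, L. Wang, S. Chen and Z. Yang. On the mechanism and dynamics of modular addition: Fourier features, lottery ticket, and grokking. arXiv:2602.16849, 2026a.
- J. He, L. Wang, F. Zhang, S. Chen and Z. Yang. Neural networks provably learn spectral representations for group composition. arXiv:2606.02993, 2026b.
- J.-L. Joly, G. Métivier and J. Rauch. Trilinear compensated compactness and nonlinear geometric optics. *Ann. of Math.*, 1995.
- S. Kantamneni and M. Tegmark. Language models use trigonometry to do addition. arXiv:2502.00873, 2025.
- C. Li, Y. Liang, Z. Shi, Z. Song and T. Zhou. Fourier circuits in neural networks and transformers: a case study of modular arithmetic with multiple inputs. arXiv:2402.09469, 2024.
- X. Li. Bilinear Hilbert transforms along curves I: the monomial case. *Anal. PDE*, 2013.
- P.-L. Lions. The concentration-compactness principle in the calculus of variations. The locally compact case. *Ann. IHP Anal. Non Linéaire*, 1984.
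- G. L. Marchetti, D. Kunin, A. Myers, F. Acosta and N. Miolane. Sequential group composition: a window into the mechanics of deep learning. arXiv:2602.03655, 2026.
- D. Morwani, B. L. Edelman, C.-A. Oncescu, R. Zhao and S. Kakade. Feature emergence via margin maximization: case studies in algebraic tasks. arXiv:2311.07568, 2023.
- M.-Q. Pham. On Hausdorff dimensions of $k$-point configuration sets and Elekes–Rónyai type theorems. arXiv:2603.03567, 2026.
- M. Sion. On general minimax theorems. *Pacific J. Math.*, 1958.
- T. Tao. Expanding polynomials over finite fields of large characteristic, and a regularity lemma for definable sets. *Contrib. Discrete Math.*, 2015.
- C. Wei, J. D. Lee, Q. Liu and T. Ma. Regularization matters: generalization and optimization of neural nets v.s. their induced kernel. *NeurIPS*, 2019.
- L. Xiao. Sharp estimates for trilinear oscillatory integrals and an algorithm of two-dimensional resolution of singularities. *Rev. Mat. Iberoam.*, 2017.
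- T. Zhou, D. Fu, V. Sharan and R. Jia. Pre-trained large language models use Fourier features to compute addition. *NeurIPS*, 2024.

# Appendix

**Appendix organization.** Appendix A covers related work. Appendix B proves the lemmas of Section 3. Appendices C, D and E prove Theorems 4, 5 and 6.

We use the minimax theorem (Sion, 1958) in the following form. If $\mathcal C$ is a convex set of continuous real functions on a compact metric space, then $\sup_{F\in\mathcal C}\min F=\min_\nu\sup_{F\in\mathcal C}\int F\,d\nu$, where $\nu$ ranges over probability measures.

## A Further Related Work

**Features in algebraic tasks.** Li et al. (2024) extend the margin analysis to modular sums of several inputs. He et al. (2026a,b) and Marchetti et al. (2026) analyze training dynamics on finite groups. Chen et al. (2026) study transformer circuits for multiplication beyond the group case. Our Lemma 1 adapts the class-weighted margin of Morwani et al. The phase averaging in Lemma 2 follows their construction and that of Gromov (2023).

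**Webs and oscillatory integrals.** Joly, Métivier and Rauch (1995) showed that web curvature prevents three high-frequency waves from resonating, and Christ (2020) proved a power saving. Pham (2026) obtains $L^2$ Sobolev estimates under a curvature condition using Fourier integral operators with folds. We claim no novelty for the exponent $1/6$ as an analytic bound. Our results need a refined bound, the sharp asymptotic constant and the structure of near-extremizers, all of which we prove below.

The splitting of $TT^*$ at distance $\lambda^{-1/3}$ follows Li (2013), as presented by Xiao (2017). The dichotomy between hidden additions and other operations parallels that of Elekes and Rónyai (2000). The four-point configuration in Appendix D.1 appears in that theory, for example in Tao (2015). Lemma 3 is a concentration-compactness argument in the manner of Lions (1984) and Gérard (1998).

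## B Proofs for the Theoretical Approach

*Proof of Lemma 1.* For small $\varepsilon$ and $t\in\operatorname{supp}\tau$, the point $z=f(x,y)-\varepsilon t$ is an admissible wrong label. Neuron $i$ equals $\mu_i^{1/3}(3n)^{-1/2}$ times its normalization. Averaging the margin inequalities gives
$$h(\theta)\iint q\le(3n)^{-3/2}\sum_i\mu_i\iint q\,(u_i(x)+v_i(y))^2\,\Delta w_i(f(x,y)).$$
The cross terms give $2T_q$.

For fixed $x$, substituting $z=f(x,y)$ turns $\int q\,\Delta w(f)\,dy$ into $\int\tilde q_x\Delta w\,dz$. The functions $\tilde q_x$ are supported in $[0,1]$ and bounded in $C^1$. Moving $\Delta$ onto $\tilde q_x$ bounds the integral by $O(\varepsilon)\|w\|$. So the terms with $u_i^2$ contribute $O(\varepsilon)$, and the same holds for $v_i^2$. ∎

*Proof of Lemma 2.* For independent uniform angles $\alpha,\beta$,
$$\operatorname{Re}(UVW)=4\,\mathbb E\big[\operatorname{Re}(e^{i\alpha}U)\operatorname{Re}(e^{i\beta}V)\operatorname{Re}(e^{-i(\alpha+\beta)}W)\big].$$
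Since $\mathbb E\|\operatorname{Re}(e^{i\alpha}U)\|^2=\|U\|^2/2$, Cauchy–Schwarz shows that $F$ is a superposition of real products of cost at most $\sqrt2c$. Averaging over bins contracts $L^2$ norms. Hence $F_n\in\mathbb R^{n^3}$ is a nonnegative combination of Euclidean unit rank-one tensors, with total weight at most $\sqrt2cn^{3/2}$.

The combination can be taken finite by Carathéodory's theorem. Eliminating linear dependencies reduces it to $n^3$ terms without increasing its weight.

If $|u|=|v|=|w|=r$, the neurons $(u,v,w)$ and $(u,-v,-w)$ together output $4u\otimes v\otimes w$ and have mass $2\cdot3^{3/2}r^3$. So $F_n$ is realized with total mass at most $\sqrt{27/2}\,cn^{3/2}$. Rescaling proves the lemma. ∎

*Proof of Lemma 3.* Fix $\delta>0$. By scaling, F.3 gives a constant $c$ for threshold $\delta$ and sequences of norm at most $2$.

Passing to subsequences, repeatedly choose a frame that is orthogonal to those already chosen and in which all three profiles have norm at least $c$. Add it and its conjugate to the list. Conjugate frames carry conjugate profiles, since $u,v,w$ are real. By Bessel's inequality the process stops, with frames $G^k$ and profiles $U_k,V_k,W_k$, and no further subsequence admits another choice.

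Write $u=\sum_kG_1^kU_k+u'$, and likewise for $v$ and $w$. The remainders eventually have norm at most $2$, and they have zero profiles in every $G^k$. Expand $\Lambda(u,v,w)$.

Consider a term with one entry from $G^k$ and another entry that is a remainder or comes from a different frame. If this term did not tend to zero, F.3 would give a frame in which all its entries have nonzero profiles. By F.2 and the first entry, that frame is equivalent to $G^k$ along a subsequence. The other entry then has zero profile, a contradiction.

Suppose next that $|\Lambda(u',v',w')|\ge\delta$ along a subsequence. The frame given by F.3 cannot be equivalent to any $G^k$, so we may assume it is orthogonal to all of them. In it, $u,v,w$ have the same profiles as their remainders. This contradicts the stopping rule.

For each conjugate pair put $e_k=\frac23(\|U_k\|^2+\|V_k\|^2+\|W_k\|^2)$. Summing over pairs, Bessel's inequality gives $\sum e_k\le1$. By F.1 and the AM–GM inequality,
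$$L\le\delta+2a\sum_{\text{pairs}}\|U_k\|\|V_k\|\|W_k\|\le\delta+\frac a{\sqrt2}\sum_{\text{pairs}}e_k^{3/2}\le\delta+\frac a{\sqrt2}\max_ke_k^{1/2}.$$
Letting $\delta\to0$ proves the first claim.

For the second, take $\delta=\eta a/\sqrt2$. Some pair then has $e_k\ge1-4\eta$. The wave with envelopes $2U_k,2V_k,2W_k$ has limiting total squared distance at most $3(1-e_k)\le12\eta$ from $(u,v,w)$. Approximate these envelopes by functions in $C_c^\infty$.

In the weakly null variant, every third entry to which we applied F.3 is weakly null. ∎

## C Proofs for flat operations (Theorem 4)

### C.1 Detecting a common frequency

This lemma is used in both case studies.

**Lemma 7.** *Let $u,v,w$ have norm at most $M$ and support in $[-M,M]$. Let $b(X,Y,\zeta)$ be supported in $|X|,|Y|\le M$, with $C^4$ norm in $(X,Y)$ at most $M$. Suppose that, for an interval $I$,*
$$\Big|\int_I\iint b(X,Y,\zeta)\,u(X)v(Y)e^{i\zeta(X+Y)}\hat w(\zeta)\,dX\,dY\,d\zeta\Big|\ge\delta.$$
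*Then there are $\zeta\in I$ and real $j,k$ with $|j|,|k|\le C$ such that $|\hat u(-\zeta-j)|$, $|\hat v(-\zeta-k)|$ and $|\hat w(\zeta)|$ are all at least $c$. Here $c,C>0$ depend only on $M$ and $\delta$.*

*Proof.* Fourier inversion of $b$ in $(X,Y)$ bounds the integral by a constant times
$$\iint(1+|j|+|k|)^{-4}\int_I|\hat u(-\zeta-j)\,\hat v(-\zeta-k)\,\hat w(\zeta)|\,d\zeta\,dj\,dk.$$
A product of three nonnegative numbers is at most their minimum times the sum of their squares. By Plancherel, the inner integral is therefore at most a constant times the supremum over $\zeta\in I$ of the smallest factor. This supremum is at most $\|u\|_{L^1}=O(1)$, so the region $|j|+|k|>C$ contributes at most $\delta/2$ for large $C$. The remaining region gives the claim. ∎

### C.2 Construction

Fix $\eta>0$. By the minimax theorem on $S$, there is a finite sum $E=\operatorname{Re}\sum_jU_j(x)V_j(y)W_j(z)$ of smooth products, of cost at most one, with $E(x,y,f(x,y))\ge D-\eta$ on $S$. Put $c_0=\min_{[0,1]}\chi'$ and
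$$F(x,y,z)=E(x,y,z)\Big(1-\frac{|\chi(z)-\varphi(x)-\psi(y)|}{c_0\varepsilon}\Big)_+.\tag{4}$$

The function $(1-|t|)_+$ is the Fourier transform of a probability measure. So the second factor in (4) is an average of unimodular products, and $F$ has cost at most one.

By (1), $F\ge D-\eta$ on the graph of $f$, and $F=0$ when $|z-f(x,y)|\ge\varepsilon$. Also $F$ is $O(1/\varepsilon)$-Lipschitz, so $F_n=F+O(1/(n\varepsilon))$. Lemma 2 gives
$$\gamma^*\ge\sqrt{2/27}\,n^{-3/2}\big(D-\eta-O(1/(n\varepsilon))\big).\tag{5}$$

### C.3 The certificate

Fix a small $\eta>0$. We first find a probability density $q\in C_c^\infty((0,1)^2)$ with $\|q\|_*\le(1+\eta^2)D$.

In the coordinates $(\varphi,\psi)$, the square $S$ is a rectangle. Contract it toward its center by a factor $1-r$, and then translate by a vector of length at most $r^2$. For small $r$, the image lies in the interior. By (1), this map acts separately on $x$, $y$ and $z=f(x,y)$, through diffeomorphisms with derivative $1+O(r)$. Pushing a measure forward therefore increases $\|\cdot\|_*$ by a factor of at most $1+O(r)$. Start from an almost optimal measure and average over translations with a smooth density. Convexity of $\|\cdot\|_*$ gives the required $q$.

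Let $\tau$ be the density $M^{-1}(1-|t|/M)_+$ conditioned on $|t|\ge1$. For large $M$, its transform is real and satisfies $-\eta^2\le\hat\tau\le1$.

Take $\Lambda=T_q$ and $a=(1+\eta^2)D$. The frames have center $0$, width $1$, the phases of (1), and $|\omega|\to\infty$. All sequences $G_3W$ are weakly null.

- F.1 holds because $T_q(G_1U,G_2V,G_3W)=T_q(U,V,W)$.
- For F.2, pass to a subsequence on which $\omega-\omega'$ converges or tends to $\pm\infty$, and use the Riemann–Lebesgue lemma.
- For F.3, restrict $u,v,w$ to $[0,1]$, substitute $X=\varphi(x)$, $Y=\psi(y)$, $Z=\chi(z)$, and apply Lemma 7. With $\omega=\zeta$, its three coefficients are inner products of $G_1^*u$, $G_2^*v$, $G_3^*w$ with functions from a fixed compact subset of $L^2$. The profiles are thus bounded below. If $w$ is weakly null, the bound on the third coefficient forces $|\omega|\to\infty$.

### C.4 The margin and the neurons

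In this subsection, constants in $O(\eta)$ and $O(\sqrt\eta)$ are absolute.

For any sequence of normalized neurons, $\|\Delta w\|\le(1+\eta^2)\|w\|$. Also $\Delta w$ is weakly null, since $\Delta^*\to0$ strongly. Lemma 3 gives
$$T_q(u,v,\Delta w)\le(1+\eta^2)^2D/\sqrt2+o(1).\tag{6}$$
The bound is uniform because the sequence was arbitrary. Together with Lemma 1 and (5), it proves the formula for $\gamma^*$.

Call a normalized neuron *good* if $T_q(u,v,\Delta w)\ge(1-\eta)D/\sqrt2$. In a near-optimal network, Lemma 1 shows that the mass-weighted average of this quantity is at least $(1-o(1))D/\sqrt2$. By (6), the good neurons eventually have mass $1-O(\eta)$.

Consider any sequence of good neurons. Along a subsequence, Lemma 3 gives a wave within $O(\sqrt\eta)$ of $(u,v,\Delta w)$. Its first part, applied after rescaling, also gives
$$\|u\|^2+\|v\|^2+\|\Delta w\|^2\ge3-O(\eta).$$
For $s\in[-\eta^2,1]$ we have $s^2\le1-(1-s)^2+4\eta^2$. Plancherel then yields
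$$\|w-\Delta w\|^2\le\|w\|^2-\|\Delta w\|^2+12\eta^2=O(\eta).$$
So the wave is within $O(\sqrt\eta)$ of $(u,v,w)$ itself.

Its frequency satisfies $\liminf\varepsilon|\omega|>0$. Otherwise $\Delta G_3W\to0$ along a subsequence, which gives $\|\Delta w\|=O(\sqrt\eta)$ and contradicts goodness. After conjugating, we may assume $\omega>0$.

Thus every sequence of good neurons has a subsequence that is $O(\sqrt\eta)$-close to $R$-regular waves with $\omega\ge1/(R\varepsilon)$, for some $R$. A single $R$ must then work for all good neurons once $\varepsilon$ is small. If not, counterexamples for $R=1,2,\dots$ with $\varepsilon\to0$ would form a sequence with no such subsequence. Taking $\eta$ small in terms of $\delta$ completes the proof. ∎

## D Proofs for curved operations (Theorem 5)

Throughout, $\ell=\varepsilon^{1/3}$ and $\Lambda(u,v,w)=\varepsilon^{-1/6}T_q(u,v,\Delta w)$.

### D.1 A refined smoothing estimate

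Let $[w]_r$ be the supremum of $\|w\|_{L^2(I)}$ over intervals $I$ of length $r$. Covering by intervals gives $[w]_{r'}\le(1+r'/r)^{1/2}[w]_r$.

**Proposition 8.** *Let $q$ be supported in the interior of a closed rectangle on which $K\ne0$. If $u,v,w$ have norm at most one and $\hat w$ vanishes on $(-\lambda,\lambda)$, then*
$$|T_q(u,v,w)|\lesssim\lambda^{-1/6}\,[w]_{\lambda^{-1/3}}^{1/6}.$$

*Proof.* For $\lambda\le1$ this follows from $|T_q|\lesssim[w]_1$. Assume $\lambda>1$, and by approximation that $w$ is a nonzero Schwartz function. Put $L=\lambda^{-1/3}$ and $d=[w]_L\le1$.

Let $T$ be the operator with kernel $q(x,y)w(f(x,y))$. The kernel $H(x,x')$ of $TT^*$ is $O(1)$ by Cauchy–Schwarz. For $0<r\le1$, its part with $|x-x'|\le rL$ therefore has operator norm $O(rL)$. We bound the rest in Hilbert–Schmidt norm.

Choose a smooth $b\ge0$, supported in $\{1/2\le|s|\le2\}$, with $\sum_{\sigma\in2^{\mathbb Z}}b(s/\sigma)=1$ for $s\neq0$. Write $s=x'-x$, $t=y'-y$ and
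$$z_1=f(x,y),\quad z_2=f(x',y),\quad z_3=f(x,y'),\quad z_4=f(x',y').$$
With $\tilde q$ the product of $q$ at these four points,
$$J_\sigma:=\iint b(s/\sigma)|H|^2=\int b(s/\sigma)\,\tilde q\;w(z_1)\overline{w(z_2)}\,\overline{w(z_3)}\,w(z_4)\,dx\,dx'\,dy\,dy'.$$
We claim that
$$J_\sigma\lesssim(\lambda\sigma)^{-1}[w]_\sigma.\tag{7}$$

For any $\tilde w\in L^2$ and $\sigma'>0$, integration over the support of $\tilde q$ satisfies
$$\int_{|s|\le2\sigma,\ |t|\le2\sigma'}|w(z_1)w(z_2)w(z_3)\tilde w(z_4)|\lesssim\sigma'[w]_\sigma\|\tilde w\|.\tag{8}$$
To see this, use Cauchy–Schwarz to separate the first two factors from the last two, and integrate first in $x'$ and then in $x$. In particular, the region $|t|\lesssim(\lambda\sigma)^{-1}$ contributes an amount allowed by (7).

For larger $|t|$, use the vector field
$$\mathcal V=\partial_x-p(x,y)\,\partial_y+\frac{p(x,y)}{p(x',y)}\,\partial_{x'}-p(x,y')\,\partial_{y'}.$$
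It satisfies $\mathcal Vz_1=\mathcal Vz_2=\mathcal Vz_3=0$, while
$$\mathcal Vz_4=f_y(x',y')\,p(x,y')\Big(\exp\int_x^{x'}\!\!\int_y^{y'}K-1\Big)=st\,E.$$
The function $E$ is smooth and has no zero, because $K$ has constant sign on the rectangle.

Moreover, $\mathcal Vs$ is a smooth multiple of $s$, and $\mathcal Vt$ is a smooth multiple of $t$. Applying $\mathcal V$ to $b(s/\sigma)b(t/\sigma')$, or to a power of $(st)^{-1}$, therefore preserves its size bound.

Consider the piece of $J_\sigma$ with cutoff $b(t/\sigma')$. Integrating by parts twice along $\mathcal V$ replaces $w(z_4)$ by $\tilde w(z_4)$, where $\tilde w''=w$ and $\|\tilde w\|\le\lambda^{-2}$. The new amplitude is $O((\sigma\sigma')^{-2})$, and the other three copies of $w$ are unchanged. By (8), the piece is $O(\sigma'(\lambda\sigma\sigma')^{-2}[w]_\sigma)$. Summing over dyadic $\sigma'\ge(\lambda\sigma)^{-1}$ proves (7).

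The squared Hilbert–Schmidt norm of the part with $|x-x'|>rL$ is thus at most a constant times
$$\sum_{\sigma\ge rL/2}\frac{L^3}{\sigma}\,d\,(1+\sigma/L)^{1/2}\lesssim\frac{L^2d}{r}.$$
Hence $\|T\|^2\lesssim L(r+\sqrt{d/r})$. Take $r=d^{1/3}$. ∎

Now let $u,v,w$ be arbitrary functions of norm at most one. Decompose $w=\sum_{\lambda\in2^{\mathbb Z}}w_\lambda$ with $\hat w_\lambda=b(\cdot/\lambda)\hat w$. The map $w\mapsto\Delta w_\lambda$ is convolution with a kernel of $L^1$ norm $O(\min(1,\varepsilon\lambda))$. This bounds its action in both $\|\cdot\|$ and $[\cdot]_r$. Proposition 8 gives
$$|\Lambda(u,v,w)|\lesssim\sum_\lambda\min(1,\varepsilon\lambda)(\varepsilon\lambda)^{-1/6}\big(1+(\varepsilon\lambda)^{-1/36}\big)[w]_\ell^{1/6}\lesssim[w]_\ell^{1/6}.\tag{9}$$

Let $\beta_r$ be a fixed compactly supported smooth probability density, rescaled to width $r$. The same argument gives
$$|\Lambda(u,v,w-\beta_{\varepsilon/M}*w)|\lesssim\sum_\lambda\min(1,\varepsilon\lambda/M)(\varepsilon\lambda)^{-1/6}\lesssim M^{-1/6}.\tag{10}$$

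### D.2 Proof that F.1 and F.2 are satisfied

A frame is now a sequence of packet operators whose base point converges in $S$ and for which $\varepsilon\omega\to\xi\in\mathbb R\setminus\{0\}$.

Translation by $\varepsilon t$ acts on $G_3W$ as multiplication by $e^{-i\xi t}$, up to $o(1)$ in $L^2$. Consequently, convolution with the $\varepsilon$-dilate of a finite measure $\nu$ multiplies third profiles by $\hat\nu(\xi)$. This remains true if $\xi=0$.

**F.1.** Uniform boundedness follows from (9). Let $P$ be the limiting base point. For envelopes in $C_c^\infty$, rescaling and (3) give
$$\Lambda(G_1U,G_2V,G_3W)\to q(P)(1-\hat\tau(\xi))\,M_{P,\xi}(U,V,W),$$
where, with all derivatives of $f$ evaluated at $P$,
$$M_{P,\xi}(U,V,W)=\iint e^{i\xi f_xKs^2t/2}\,U(s)V(t)W(f_xs+f_yt)\,ds\,dt.$$
Let $\kappa$ be the real cube root of $\xi K/(f_xf_y)$, and substitute
$$U(s)=U_0(\kappa f_xs),\qquad V(t)=V_0(\kappa f_yt),\qquad W(r)=W_0(\kappa r).\tag{11}$$
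Then $M_{P,\xi}$ equals $(\kappa^2f_xf_y)^{-1}$ times the integral defining $A$. The product of the three norms is multiplied by $(|\kappa|^3f_xf_y)^{-1/2}$. So $M_{P,\xi}$ has norm $A|\xi|^{-1/6}/\rho(P)$, and the limiting form has norm
$$A\,\frac{q(P)}{\rho(P)}\,\frac{|1-\hat\tau(\xi)|}{|\xi|^{1/6}}.\tag{12}$$
Together with (9), this shows that $A<\infty$. Narrow bumps show that $A>0$. By density, F.1 holds for any $a$ that bounds (12) for all $P$ and $\xi$.

**F.2.** Put $\Gamma=f_{xy}/(f_xf_y)$. At the center of a packet, the definitions give
$$\varphi_P''/\varphi_P'=\partial_x\log p,\qquad \psi_P''/\psi_P'=-\partial_y\log p,\qquad \chi_P''/\chi_P'=-\Gamma.$$
Each of the maps
$$P\mapsto(x_0,\partial_x\log p),\qquad P\mapsto(y_0,\partial_y\log p),\qquad P\mapsto(f,\Gamma)\tag{13}$$
has Jacobian $\pm K$. For the third, use the identity $K=f_y\Gamma_x-f_x\Gamma_y$. In each map, the level sets of the first coordinate are connected, and the second coordinate is strictly monotone along them. The maps are therefore injective, and by compactness they are bi-Lipschitz on $S$.

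For two frames, $G_j^*G_j'U(s)=U(s+d_j)e^{i\Theta_j(s)}$, where $\Theta_j$ is a real cubic polynomial. Call entry $j$ *bounded* if $d_j$ and the nonconstant coefficients of $\Theta_j$ stay bounded. Pass to a subsequence on which, in each entry, these numbers are either bounded or tend to infinity in maximum modulus.

A bounded entry converges strongly to a unitary along a further subsequence. Any other entry converges weakly to zero, by separation of supports or van der Corput's lemma. It remains to show that if one entry is bounded, all are.

Suppose the first entry is bounded. Then $|x_0-x_0'|=O(\ell)$, and at $x_0$,
$$\omega\varphi_P'-\omega'\varphi_{P'}'=O(\ell^{-1}),\qquad \omega\varphi_P''-\omega'\varphi_{P'}''=O(\ell^{-2}).$$
Since $|\omega|,|\omega'|\asymp\ell^{-3}$, the two ratios $\varphi''/\varphi'$ at the respective centers differ by $O(\ell)$. By (13), $|P-P'|=O(\ell)$. The same reasoning applies if the second or third entry is bounded.

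Now apply (3) at both $P$ and $P'$. For bounded $s,t$,
$$\Theta_1(s)+\Theta_2(t)+\Theta_3\Big(\frac{f(x_0+\ell s,y_0+\ell t)-z_0}{\ell}\Big)=O(1).$$
Setting $t=0$, and then $s=0$, transfers bounded oscillation on an interval from any one of the three cubics to the others. A cubic with bounded oscillation on a fixed interval has bounded nonconstant coefficients. So all three entries are bounded.

Finally, a frame and its conjugate have $|\Theta_1'(0)|\asymp\ell^{-2}$, so they are orthogonal.

### D.3 Proof that F.3 is satisfied

Assume that $u,v,w$ have norm at most one and $|\Lambda(u,v,w)|\ge\delta$.

**Step 1: a single box.** Suppose first that $u,v,w$ are supported within $C\ell$ of $x_0,y_0,f(P)$, where $P=(x_0,y_0)\in S$ and $C$ depends only on $f$.

By (10), we can fix $M$ so that $\tilde w=\beta_{\varepsilon/M}*\Delta w$ satisfies $\ell^{-1/2}|T_q(u,v,\tilde w)|\ge\delta/2$. Use the coordinates
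$$X=\varphi_P(x)/\ell,\qquad Y=\psi_P(y)/\ell,\qquad Z=\chi_P(z)/\ell.$$
Let $u^\circ,v^\circ,w^\circ$ be $\ell^{1/2}u,\ell^{1/2}v,\ell^{1/2}\tilde w$ in these coordinates. They have bounded norms and supports, and $\|(w^\circ)'\|\lesssim M\ell^{-2}$. By (3),
$$\ell^{-1/2}T_q(u,v,\tilde w)=\iint b_0(X,Y)\,u^\circ(X)v^\circ(Y)\,w^\circ\big(X+Y+\ell^2r_0(X,Y)\big)\,dX\,dY.$$
Here $b_0$ is cut off to a fixed compact set, on which $b_0$ and $r_0$ are bounded in $C^4$.

Removing the frequencies $|\zeta|>M'\ell^{-2}$ from $w^\circ$ changes the integral by $O(M/M')$. Fix $M'$ so that this is at most $\delta/4$. On the remaining frequencies, $b_0e^{i\zeta\ell^2r_0}$ is bounded in $C^4$, so Lemma 7 applies.

Put $\omega=\zeta/\ell$ for the resulting $\zeta$. Then $|\varepsilon\omega|\le M'$. Pass to a subsequence on which $P$ converges and $\varepsilon\omega\to\xi$. The coefficients in Lemma 7 are inner products of $G_1^*u$, $G_2^*v$, $G_3^*\tilde w$ with functions from a precompact subset of $L^2$. These three profiles therefore have norm at least some $c(\delta)>0$.

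The profile of $\tilde w$ is $(1-\hat\tau(\xi))\hat\beta_1(\xi/M)$ times that of $w$. Hence $\xi\ne0$, and the profile of $w$ has norm at least $c(\delta)/2$.

**Step 2: localizing the output.** In the general case, partition $\mathbb R$ into intervals of length $\ell$. By (9), the intervals on which $w$ has norm below $\delta_1$ contribute $O(\delta_1^{1/6})$ in total. There are at most $\delta_1^{-2}$ others. For small $\delta_1$, we obtain one interval $I$ with $|\Lambda(u,v,w\mathbf 1_I)|\ge\delta_2$, where $\delta_2=\delta_2(\delta)>0$. Replace $w$ by $w\mathbf 1_I$.

**Step 3: localizing the inputs.** Partition the plane into boxes $I_1\times I_2$ of side $\ell$. The function $q\,\Delta w(f)$ is nonzero on only $O(1)$ boxes in each row and column.

Call a box *active* if $|\Lambda(u',v',w)|\ge\delta_3$ for some unit functions $u',v'$ supported in $I_1,I_2$. By Cauchy–Schwarz, the inactive boxes contribute $O(\delta_3)$ to $\Lambda(u,v,w)$. Choose $\delta_3$ so that this is at most $\delta_2/2$.

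For small $\varepsilon$, the number of active boxes is bounded by some $N(\delta_3)$, uniformly in $w$. Suppose instead that it tends to infinity along some sequence. For any $k$, we can then choose $k$ active boxes whose mutual distances, divided by $\ell$, tend to infinity. Step 1 gives a frame based in each box, in which $w$ has a profile of norm at least $c(\delta_3)/2$. These frames are orthogonal along a subsequence by F.2, since equivalent frames have $|P-P'|=O(\ell)$. For large $k$, this contradicts Bessel's inequality.

Some box therefore satisfies $|\Lambda(u\mathbf 1_{I_1},v\mathbf 1_{I_2},w)|\ge\delta_2/(2N)$. Apply Step 1 to it. Along a subsequence, restricting a function to one of these intervals multiplies its profile by an indicator function. So the profiles of the original $u,v,w$ are at least as large as those of their restrictions. This proves F.3.

### D.4 The dual description of $B$

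Call $\Phi(t)=\int e^{i\xi t}k(\xi)\,d\xi$ *admissible* if it is real, $k\in C_c^\infty(\mathbb R\setminus\{0\})$, and $\int|\xi|^{1/6}|k|\le1$.

**Lemma 9.** *We have $0<B<\infty$ and $B=\sup_\Phi\inf_{|t|\ge1}(\Phi(0)-\Phi(t))$, where $\Phi$ ranges over admissible functions.*

*Proof.* Denote the supremum by $B'$. A nonzero even $k\ge0$ shows that $B'>0$. A point mass shows that $B<\infty$. Averaging $\Phi(0)-\Phi(t)$ against $\tau$ shows that $B'\le B$.

Apply the minimax theorem on the compact space $\{|t|\ge1\}\cup\{\infty\}$, with $\Phi(\infty)=0$. Let $\tau$ be the restriction to $\mathbb R$ of an optimal measure. Taking $k$ concentrated near $\pm\xi$, with arbitrary phase, gives
$$|1-\hat\tau(\xi)|\le B'|\xi|^{1/6}.$$
Letting $\xi\to0$ shows that $\tau$ has mass one. It remains to make its support compact.

Let $b_1$ be the autocorrelation of a nonnegative smooth bump, with $b_1(0)=1$ and support in $(-1,1)$. Then $0\le b_1\le1$, and $b_1(t)=\mathbb Ee^{-i\zeta t}$ for a random variable $\zeta$ with all moments finite. For $M\ge1$ put
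$$m_M=\int(1-b_1(t/M))\,d\tau=\mathbb E[1-\hat\tau(\zeta/M)]\lesssim M^{-1/6}.$$
Let $\tau_M$ be $b_1(t/M)\tau$ plus an atom of mass $m_M$ at $M$. Then
$$|1-\hat\tau_M(\xi)|\le\mathbb E|1-\hat\tau(\xi+\zeta/M)|+m_M\le B'|\xi|^{1/6}+O(M^{-1/6}).$$
The tail bound $\tau(|t|\ge M)\le m_M$ gives $\int|t|\,d\tau_M\lesssim M^{5/6}$, so also $|1-\hat\tau_M(\xi)|\lesssim|\xi|M^{5/6}$. Combining the two bounds,
$$\frac{|1-\hat\tau_M(\xi)|}{|\xi|^{1/6}}\le B'+O\big(\min\{|M\xi|^{-1/6},|M\xi|^{5/6}\}\big).$$
The errors are summable over dyadic $M$, uniformly in $\xi$. Averaging $\tau_M$ over $M=2,4,\dots,2^N$ gives $B\le B'+O(1/N)$. ∎

### D.5 Construction

Let $Q$ be a slightly larger closed square containing $S$ in its interior. The next lemma holds for every operation.

**Lemma 10.** *Let $\Phi$ be admissible. Let $U,V,W$ be smooth envelopes with a common compact support, depending smoothly on $(P,\xi)$ near $Q\times\operatorname{supp}k$, such that $M_{P,\xi}(U,V,W)=1$. Using packet operators at $P$ with $\omega=\xi/\varepsilon$, set*
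$$F(x,y,z)=\varepsilon^{-1/6}\operatorname{Re}\int_Q\int k(\xi)\,G_1U(x)\,G_2V(y)\,G_3W(z)\,d\xi\,dP.$$
*Then $F(x,y,z)-\Phi\big((z-f(x,y))/\varepsilon\big)\to0$ uniformly on $[0,1]^3$ as $\varepsilon\to0$.*

*Proof.* Write $z=f(x,y)+\varepsilon r$ and substitute $P=(x,y)-\ell(s,t)$. The powers of $\ell$ cancel, leaving
$$F=\operatorname{Re}\iiint k(\xi)\,U(s)V(t)\,W\Big(\frac{z-f(P)}\ell\Big)e^{i\xi\Theta}\,d\xi\,ds\,dt,$$
where $\Theta=(\chi_P(z)-\varphi_P(x)-\psi_P(y))/\varepsilon$. On the support of the integrand, $s$ and $t$ are bounded and $|z-f(P)|=O(\ell)$. By (3),
$$\Theta=r(1+O(\ell))+\tfrac12f_xKs^2t+O(\ell).$$

Fix a large $M$. For $|r|\le M$, the integral converges uniformly to $\int k(\xi)e^{i\xi r}d\xi=\Phi(r)$, by the normalization of the envelopes. For $|r|>M$, one integration by parts in $\xi$ shows that both $F$ and $\Phi(r)$ are $O(1/M)$. Let $\varepsilon\to0$ and then $M\to\infty$. ∎

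Suppose $f$ is curved, and take $Q$ small enough that $K\ne0$ on it. Fix unit envelopes $U_0,V_0,W_0$ whose integral in the definition of $A$ has modulus at least $A-\eta$. Define $U,V,W$ by (11), and rescale $W$ so that $M_{P,\xi}=1$. Then
$$\|U\|\|V\|\|W\|\le|\xi|^{1/6}\rho(P)/(A-\eta).$$
So $F$ has cost at most $\varepsilon^{-1/6}\iint_Q\rho/(A-\eta)$.

By Lemma 9, choose $\Phi$ with $\Phi(0)-\Phi(t)\ge B-\eta$ for $|t|\ge1$. Averaging over bins changes $\Phi((z-f)/\varepsilon)$ by $O(1/(n\varepsilon))$. Lemmas 2 and 10 give
$$\gamma^*\ge\sqrt{\tfrac2{27}}\;\frac{(A-\eta)(B-\eta-o(1))}{\iint_Q\rho}\;\varepsilon^{1/6}n^{-3/2}.$$
Letting $\eta\to0$ and shrinking $Q$ to $S$ proves the lower bound in Theorem 5.

### D.6 The margin, the neurons and their locations

Put $a_0=AB/\iint_S\rho$ and fix a small $\eta$. Choose a probability density $q\in C_c^\infty((0,1)^2)$ with $q\le(1+\eta^2)\rho/\iint_S\rho$. Choose $\tau$ within a factor $1+\eta^2$ of the infimum defining $B$. By (12), Lemma 3 applies with $a=(1+\eta^2)^2a_0$.

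Hence $\Lambda\le a/\sqrt2+o(1)$ uniformly over normalized neurons. Lemma 1 gives the matching upper bound on $\gamma^*$.

**The neurons.** In a near-optimal network, Lemma 1 shows that the mass-weighted average of $\Lambda$ is at least $(1-o(1))a_0/\sqrt2$. So neurons of total mass $1-O(\eta)$ satisfy $\Lambda\ge(1-\eta)a_0/\sqrt2$.

By Lemma 3, every sequence of such neurons has a subsequence that is $O(\sqrt\eta)$-close to packets with fixed smooth envelopes and $\varepsilon\omega\to\xi\ne0$. Both implied constants are absolute, and we may take $\xi>0$ by conjugation. As at the end of Appendix C.4, a single $R$ works for all these neurons once $\varepsilon$ is small. This proves part 1.

**The locations.** Fix $0\le g\in C_c^\infty((0,1)^2)$. Now use the certificate $q=g\rho$, with $\tau$ chosen so that $|1-\hat\tau(\xi)|\le(B+\eta)|\xi|^{1/6}$. For an $R$-regular packet $(u,v,w)$ at $P$ with $1/R\le\varepsilon\omega\le R$, we claim that, uniformly,
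$$\Lambda(u,v,w)\le\frac{A(B+\eta)}{\sqrt2}\,g(P)\,\|u\|\|v\|\|w\|+o(1).$$

By Arzelà–Ascoli, it suffices to check this along a frame with convergent envelopes. Expand the three real parts. Terms mixing the frame with its conjugate tend to zero, as in the proof of Lemma 3. By (12), the other two total at most $\frac14A(B+\eta)g(P)\|U\|\|V\|\|W\|+o(1)$. The claim follows because $\|u\|^2\to\|U\|^2/2$, and likewise for $v$ and $w$.

Replace the neurons of part 1 by their packets and discard the rest. Since $\Lambda$ is bounded, this changes the mass-weighted sum of its values by $O(\delta)$. Lemma 1 and the formula for $\gamma^*$ now give
$$B\,\frac{\iint g\rho}{\iint_S\rho}\le(B+\eta)\sum_i\mu_i\,g(P_i)+O(\delta)+o(1).$$
Let $\varepsilon$, then $\delta$, then $\eta$ tend to zero. Every weak limit of the measures in part 2 dominates the probability measure $\rho\,dx\,dy/\iint_S\rho$. Such a limit has mass at most one, so it equals that measure. ∎

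## E Proofs for general smooth operations (Theorem 6)

**Quadratic activations.** If $f$ is flat, the lower bound is (5). The upper bound follows from Lemma 1 and the boundedness of $T_q$.

Otherwise, choose a nonzero $q$ supported inside a rectangle on which $K\ne0$. Lemma 1 and (9) give $\gamma^*\lesssim\varepsilon^{1/6}n^{-3/2}$.

For the lower bound, fix an admissible $\Phi$ with $\Phi(0)-\Phi(t)\ge B/2$ for $|t|\ge1$. Take $U=V$ to be a nonnegative bump so narrow that the phase in $M_{P,\xi}$ has modulus at most one. Take $W=1$ on the relevant range. Then $M_{P,\xi}$ is smooth and bounded away from zero, so we may divide $W$ by it.

Lemma 10 gives a function $F$ of cost $O(\varepsilon^{-1/6})$. Its bin average has margin at least $B/4$ when $\varepsilon$ is small and $n\varepsilon$ is large. Lemma 2 finishes the argument.

**ReLU activations.** The logits are now $\sum_i(u_i(x)+v_i(y))_+w_i(z)$, and unit Euclidean norm means $\sum_i(\|u_i\|^2+\|v_i\|^2+\|w_i\|^2)=1/n$.

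Suppose $f$ is not flat, and keep the same $q$. For real $a,b$,
$$(a+b)_+=a_++b_+-\int_0^\infty\big(\mathbf 1_{a>t}\mathbf 1_{b<-t}+\mathbf 1_{a<-t}\mathbf 1_{b>t}\big)\,dt.$$
Bound the first two terms as in Lemma 1, and apply (9) to each product of indicators. Since $\int_0^\infty\|\mathbf 1_{|u|>t}\|^2dt=\|u\|_{L^1}\le\|u\|$, we obtain
$$\Big|\iint q\,(u(x)+v(y))_+\,\Delta w(f(x,y))\Big|\lesssim\varepsilon^{1/6}(\|u\|+\|v\|)\|w\|.$$
Summing over neurons bounds the margin by $O(\varepsilon^{1/6}/n)$.

Suppose $f$ is flat. For independent uniform angles $\alpha,\beta$,
$$\mathbb E\big[(\cos(X+\alpha)+\cos(Y+\beta))_+\cos(Z+\alpha+\beta)\big]=\tfrac{4}{3\pi^2}\cos(Z-X-Y).$$
This follows from $t_+=(t+|t|)/2$ and $|\cos a+\cos b|=2|\cos\frac{a+b}2||\cos\frac{a-b}2|$.

Take $(X,Y,Z)=\omega(\varphi(x),\psi(y),\chi(z))$, and average over $\omega$ to obtain $4/(3\pi^2)$ times the second factor in (4). Sample the weights at one point per bin, which changes the logits by $O(1/(n\varepsilon))$. All weights lie in $[-1,1]$. By Carathéodory's theorem and homogeneity, a finite network of squared norm at most $3n$ realizes this average. Its margin is bounded below when $n\varepsilon$ is large, so its normalized margin is $\gtrsim1/n$. ∎
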